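# Sharp Parameter Conditions for Local Minimizers of the Doubly Penalized Stackelberg Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Global minimizers of the doubly penalized function of Aiyoshi and Shimizu converge whatever the relative speed of its three parameters. This note shows that the speed is decisive for local minimizers. For a smooth convex follower with linearly independent active constraints, a logarithmic or inverse barrier, and a quadratic exterior penalty, we find the exact conditions under which regular limits with vanishing follower's residual are M-stationary. When the leader's constraints do not involve the follower's variable, we also find the exact conditions for asymptotic M-stationarity without regularity, and for feasibility when the follower's set is a polytope. These conditions are incompatible. For analytic followers and analytic, qualified leader's constraints of that kind, one additional term in the penalized function removes the conflict.**

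## I. Introduction and Motivation

We consider the static Stackelberg problem

$$\min_{(x,y)} F(x,y) \tag{1a}$$

$$\text{subject to } G(x,y)\le 0, \tag{1b}$$

$$y\in\arg\min_{y'}\{f(x,y')\mid g(x,y')\le 0\}, \tag{1c}$$

where the leader chooses $x\in R^N$ and the follower chooses $y\in R^n$. Aiyoshi and Shimizu [1] replace it by the unconstrained minimization of

$$Q=F+t\sum_j\varphi(G_j)+r\sum_i\varphi(g_i)+\frac s2\|\nabla_yp\|^2,\qquad p=f+r\sum_i\varphi(g_i), \tag{2}$$

on the set where $G<0$ and $g<0$. We treat the two classical barriers

$$\varphi(\sigma)=-\log(-\sigma)\quad(q=1),\qquad \varphi(\sigma)=-1/\sigma\quad(q=2),$$

so that $\varphi'(\sigma)=(-\sigma)^{-q}$. A *schedule* is a sequence of positive triples $(r_k,s_k,t_k)$ with $r_k\to0$, $s_k\to\infty$, and $t_k\to0$. The index $k$ is usually omitted.

The main theorem of [1] asserts that, under its assumptions, global minimizers of $Q$ accumulate only at solutions of (1), for every schedule. Since $Q$ is nonconvex, a computation generally returns a local minimizer. We therefore ask which schedules are admissible when $Q$ is minimized only locally.

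Table I gives the answer. It uses the standard necessary conditions for programs with complementarity constraints: M-stationarity [3], the weaker C-stationarity [2], and asymptotic M-stationarity, or AM-stationarity [4], [5]. These are recalled in Section II together with the standing assumptions. Each condition in the table is sufficient for the stated property, and necessary if the property is to hold for all problems of the class.

**TABLE I. Exact Conditions on the Schedule**

| Property of the limits | Class | Condition |
|---|---|---|
| M-stationary, if regular and $\nabla_yp\to0$ | general $G$ | $s^{q+1}r\to0$ and $r^q/t^{q+1}\to0$ |
| M-stationary, if regular and $\nabla_yp\to0$ | $G=G(x)$ | $s^{q+1}r\to0$ |
| AM-stationary, if $\nabla_yp\to0$ | $G=G(x)$ | $s^{q+2}r$ bounded |
| Feasible | $G=G(x)$, follower's set a polytope given by constraints affine in $y$ | $sr\to\infty$ |

The first line has a simple meaning. The follower's barrier rounds the corner of each complementarity condition over a length

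$$\rho=r^{1/(q+1)}.$$

For bounded multipliers, the other two penalty terms act over lengths $1/s$ and $t^{1/q}$. The corner must be sharper than both. Thus the nested order, in which $s$ and $t$ reach their limits before $r$ is reduced, is the wrong one for local minimizers. It can lead them to the strict global *maximizer* of the leader's cost. The choice $r=t=1/s$ in the tables of [1] violates every condition of Table I.

The last line of the table is incompatible with the others. We show that adding $(\log s)\|y\|^2/(2s)$ to $p$ gives feasibility and AM-stationarity together, provided that $s^{q+2}r$ is bounded, $f$, $g$, and $G=G(x)$ are analytic, and $G$ satisfies the Mangasarian–Fromovitz condition. The follower's response need not be unique.

The closest earlier results concern second-order points of smoothing [6], relaxation [7], and augmented Lagrangian [8] methods. They give M-stationarity or more under MPEC-LICQ, that is, linear independence of all active constraints of the one-level reformulation. This condition can fail even for a strongly convex quadratic follower with bound constraints. We borrow from [6], [7] the test of curvature along a single complementarity pair. There MPEC-LICQ supplies a test direction tangent to all other constraints. Here the direction may violate them, and the schedule controls the cost of doing so.

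M-stationarity under weaker qualifications is known for other methods. The relaxation of [9] has it, but loses it when the subproblems are solved inexactly [10]. The method of [11] keeps the complementarity conditions as explicit constraints of its subproblems. For a gap-function penalty, [12] obtains C-stationarity, and passes to a slack reformulation to obtain M-stationarity. The barrier analysis of [13] concerns stationarity of the smoothed objective. Our results apply to the smooth unconstrained function (2), allow gradient errors tending to zero at any rate, and allow a curvature tolerance tending to infinity.

## II. Theoretical Results

Write $z=(x,y)$. The following assumptions are in force throughout.

i) $F$, $G$, $g$, $\nabla_yf$, and $\nabla_yg$ are twice continuously differentiable.

ii) $f$ and $g$ are convex in $y$.

iii) At every point with $G\le0$ and $g\le0$, the vectors $\nabla_yg_i$ with $g_i=0$ are linearly independent.

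The last two are assumptions ix) and viii) of [1]. Put

$$E(z,\lambda)=\nabla_yf(z)+\sum_i\lambda_i\nabla_yg_i(z),$$

and denote its Jacobians by $E_z$ and $E_y$. Then (1c) is equivalent to $E=0$, $g\le0$, $\lambda\ge0$, $\lambda^Tg=0$, with a unique $\lambda$. For $\nu=(\mu,w,\alpha,\beta)$ define

$$L(z,\lambda)\nu=\Big(\sum_j\mu_j\nabla G_j+E_z^Tw+\sum_i\alpha_i\nabla g_i,\ \ \big(w^T\nabla_yg_i-\beta_i\big)_i\Big).$$

Let $\bar z$ be feasible for (1), with multiplier $\bar\lambda$. Let $\mathcal C$ be the set of $\nu$ such that, for all $i$ and $j$,

$$\mu_j\ge0,\qquad \mu_jG_j(\bar z)=\alpha_ig_i(\bar z)=\beta_i\bar\lambda_i=0,\qquad \alpha_i\beta_i\ge0. \tag{3}$$

Let $\mathcal M$ be the subset on which $\alpha_i$ and $\beta_i$ are never both negative. The point $\bar z$ is called

- *C-stationary* (*M-stationary*) if $(\nabla F(\bar z),0)+L(\bar z,\bar\lambda)\nu=0$ for some $\nu\in\mathcal C$ ($\nu\in\mathcal M$);
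- *AM-stationary* if $(\nabla F(z_k),0)+L(z_k,\lambda_k)\nu_k\to0$ for some $(z_k,\lambda_k)\to(\bar z,\bar\lambda)$ and $\nu_k\in\mathcal M$;
- *regular* if $L(\bar z,\bar\lambda)\nu=0$ and $\nu\in\mathcal C$ imply $\nu=0$.

Every local solution of (1) is AM-stationary [4], [5]. A regular AM-stationary point is M-stationary, because regularity bounds $\nu_k$. The same implication holds without regularity if $\nabla_yf$, $g$, and $G$ are affine, since $L$ is then constant and $L\mathcal M$ is a finite union of polyhedral cones.

Regularity is weaker than MPEC-LICQ. It holds, for instance, if $\nabla^2_{yy}f(\bar z)$ is positive definite and $G=G(x)$ satisfies the Mangasarian–Fromovitz condition (MFCQ) at $\bar x$. Indeed, multiplying the $y$-component of $L\nu=0$ by $w$ gives $w^TE_yw+\sum\alpha_i\beta_i=0$. Hence $w=0$ and $\beta=0$, then $\alpha=0$ by iii), and finally $\mu=0$.

We call points $z_k$ *approximate minimizers* if, for some constant $c$,

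$$\nabla Q_k(z_k)\to0,\qquad \nabla^2Q_k(z_k)\succeq-c\,s_kI. \tag{4}$$

Local minimizers satisfy (4). A *consistent limit* is the limit of a subsequence along which $\nabla_yp\to0$.

To cover the modified method at the same time, the lemmas are proved for

$$p=f+r\sum_i\varphi(g_i)+\frac\tau2\|y\|^2,\qquad 0\le\tau_k\to0. \tag{5}$$

Theorems 1–3 have $\tau=0$. At $z_k$ set

$$u_i=-g_i,\quad v_j=-G_j,\quad \lambda_i=ru_i^{-q},\quad \mu_j=tv_j^{-q},\quad d_i=q\lambda_i/u_i,$$

$$e=\nabla_yp=E+\tau y,\quad w=se,\quad \beta_i=w^T\nabla_yg_i,\quad \alpha_i=d_i\beta_i.$$

Since $\nabla\lambda_i=d_i\nabla g_i$, we have

$$\nabla Q=\nabla F+\sum_j\mu_j\nabla G_j+E_z^Tw+\sum_i(\alpha_i+\lambda_i)\nabla g_i+(0,\tau w). \tag{6}$$

In the three lemmas, $\bar z$ is a consistent limit of approximate minimizers, and we work far enough along the corresponding subsequence. "Active" refers to $\bar z$, and $C$ denotes constants independent of $k$. Let $J$ be the set of $j$ for which $G_j$ depends on $y$.

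*Lemma 1:* The point $\bar z$ is feasible and $\lambda\to\bar\lambda$. If $g_i(\bar z)<0$, then $d_i=O(r)$. If $\bar\lambda_i>0$, then $1/d_i=O(r^{1/q})$. Moreover,

$$\|w\|=o(s),\qquad \|\alpha\|\le C\Big(1+\|w\|+\sum_{j\in J}\mu_j\Big). \tag{7}$$

*Proof:* For inactive $i$, both $\lambda_i$ and $d_i$ are $O(r)$. Since $E\to0$, assumption iii) shows that the other $\lambda_i$ converge. The limit satisfies the follower's Kuhn–Tucker conditions, so $\bar z$ is feasible by ii). If $\bar\lambda_i>0$, then $u_i=(r/\lambda_i)^{1/q}=O(r^{1/q})$, which bounds $1/d_i$. The first part of (7) restates $e\to0$. The second follows by solving the $y$-component of (6) for the active $\alpha_i$, again by iii). ∎

*Lemma 2:* Put $S=s+\sum_{j\in J}\mu_j/v_j$. If $i$ is active and $\beta_i<0$, then

$$|\alpha_i|^{q+2}\le CS^{q+1}r\,|\beta_i|\qquad\text{or}\qquad |\beta_i|^{2q+1}\le CS^{q+1}r\,|\alpha_i|^q. \tag{8}$$

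*Proof:* By iii), there are bounded directions $h=(0,h_y)$ such that, at $z_k$, $\nabla g_i^Th=1$ and $\nabla g_l^Th=0$ for all other active $l$. Let primes denote derivatives along the line through $z_k$ with direction $h$. Then

$$\lambda_l'=d_lg_l',\qquad \lambda_l''=d_lg_l''+(q+1)\frac{d_l}{u_l}(g_l')^2,$$

$$e'=E_zh+\tau h_y+\sum_l\lambda_l'\nabla_yg_l,$$

$$e''=E_{zz}[h,h]+2\sum_l\lambda_l'(\nabla_yg_l)'+\sum_l\lambda_l''\nabla_yg_l.$$

For inactive $l$, $d_l=O(r)$ and $u_l$ is bounded away from zero. Hence

$$\|e'\|\le C(1+d_i),\qquad w^Te''\le (q+1)\frac{\alpha_i}{u_i}+C\|w\|(1+d_i)+C\|\alpha\|.$$

Now

$$Q''=F''+\sum_{j\in J}\Big(\mu_jG_j''+\frac{q\mu_j}{v_j}(G_j')^2\Big)+\sum_l\big(\lambda_lg_l''+d_l(g_l')^2\big)+s\|e'\|^2+w^Te''.$$

Using (4), (7), and $\mu_j\le C\mu_j/v_j$, we obtain

$$-Cs\le Q''\le(q+1)\frac{\alpha_i}{u_i}+CS(1+d_i)^2.$$

As $\alpha_i<0$, this gives

$$|\alpha_i|\le CSu_i(1+d_i)^2.$$

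If $d_i\le1$, then $|\alpha_i|\le CSu_i$. Raise this to the power $q+1$ and substitute $u_i^{q+1}=qr/d_i=qr|\beta_i|/|\alpha_i|$. The first alternative follows.

If $d_i>1$, then $|\beta_i|=|\alpha_i|/d_i\le CS\lambda_i$. Raise this to the same power and substitute $\lambda_i^{q+1}=r(d_i/q)^q$ with $d_i=|\alpha_i|/|\beta_i|$. The second alternative follows. ∎

*Lemma 3:* Let $G$ be independent of $y$, and let $s^{q+2}r$ be bounded. Then $\|\alpha\|=o(\sqrt s)$. If also $\tau w\to0$, then $\bar z$ is AM-stationary.

*Proof:* For inactive $i$, $\alpha_i=O(rs)\to0$. The matrix $H=E_y+\tau I$ is bounded, symmetric, and positive semidefinite, and (6) gives

$$Hw+\sum_i\alpha_i\nabla_yg_i=O(1). \tag{9}$$

Multiplying by $w$ and using $\alpha_i\beta_i\ge0$, we find $w^THw\le C\|w\|$. Therefore $\|Hw\|^2\le C\|w\|$. By (9) and iii),

$$\|\alpha\|\le C(1+\|w\|^{1/2})=o(\sqrt s).$$

Thus $|\alpha_i|^q=o(s)$, because $q\le2$, and also $|\beta_i|=o(s)$. Since $S=s$, both right-hand sides in (8) tend to zero.

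Now alter $(\mu,w,\alpha,\beta)$ as follows.

- For inactive constraints, replace $\mu_j$ and $\alpha_i$ by zero.
- If $\bar\lambda_i>0$, replace $(\alpha_i,\beta_i)$ by $(\alpha_i+\lambda_i,0)$. Here $|\beta_i|^q=O(r|\alpha_i|^q)\to0$ by Lemma 1.
- If $g_i(\bar z)=\bar\lambda_i=0$ and $\beta_i<0$, replace the one of $\alpha_i,\beta_i$ with smaller modulus by zero. This modulus tends to zero by (8).

The resulting vector $\nu_k$ lies in $\mathcal M$. All discarded quantities, including the $\lambda_i$ with $\bar\lambda_i=0$, tend to zero. By (4) and (6), $(\nabla F,0)+L\nu_k\to0$. ∎

We now state the main results. Their converse parts are proved by the examples of Section III, which also satisfy assumptions i)–ix) of [1].

*Theorem 1:* Under i)–iii), suppose that

$$s^{q+1}r\to0, \tag{10a}$$

$$r^q/t^{q+1}\to0. \tag{10b}$$

Then every regular consistent limit of approximate minimizers is M-stationary. Condition (10b) may be omitted if $G$ is independent of $y$.

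Conversely, if a schedule violates (10a) or (10b), there is a problem for which local minimizers of $Q$ have a regular consistent limit that is not M-stationary. In this problem $F$, $G$, and $g$ are affine, and $f$ is quadratic and strongly convex in $y$. If (10a) is violated, $G$ can be taken independent of $y$.

*Proof:* Put $\nu_k=(\mu,w,\alpha+\lambda,\beta)$. By (6), $(\nabla F,0)+L\nu_k\to0$.

*Boundedness of the Multipliers:* Suppose that $\|\nu_k\|\to\infty$ along a subsequence. Every accumulation point of $\nu_k/\|\nu_k\|$ is a unit vector annihilated by $L(\bar z,\bar\lambda)$. It satisfies (3), because $\lambda$ is bounded, the inactive $\mu_j$ tend to zero, and $\alpha_i=d_i\beta_i$ with $d_i>0$ as described in Lemma 1. This contradicts regularity.

We may therefore assume that $\nu_k\to\bar\nu$. The same facts give $\bar\nu\in\mathcal C$, since adding $\bar\lambda_i$ affects only active indices with $\bar\beta_i=0$. So $\bar z$ is C-stationary, whatever the schedule.

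*Signs of the Multipliers:* Since $\mu_j/v_j=\mu_j^{1+1/q}t^{-1/q}$ and $\mu$ is bounded, (10) implies $S^{q+1}r\to0$. If $J$ is empty, (10a) suffices for this. Suppose that $\bar\alpha_i$ and $\bar\beta_i$ are both negative. By (3), $i$ is active and $\bar\lambda_i=0$, so $\alpha_i$ and $\beta_i$ have negative limits. This contradicts (8). Hence $\bar\nu\in\mathcal M$.

The converse is given by Examples 1 and 2. ∎

Without regularity the multipliers may diverge, and exactly one more power of $s$ is needed.

*Theorem 2:* Under i)–iii), let $G$ be independent of $y$. If $s^{q+2}r$ is bounded, every consistent limit of approximate minimizers is AM-stationary. Conversely, if $s^{q+2}r$ is unbounded, there is a problem of this class for which local minimizers of $Q$ have a consistent limit that is not AM-stationary.

*Proof:* Apply Lemma 3 with $\tau=0$. The converse is given by Example 3. ∎

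It remains to decide when accumulation points are consistent.

*Theorem 3:* Under i)–iii), let $G$ be independent of $y$, and let $\bar z$ be an accumulation point of approximate minimizers. Then $\bar z$ is a consistent limit, and hence feasible, in each of the following cases.

a) $\nabla^2_{yy}f(\bar z)$ is positive definite.

b) $g$ is affine in $y$, the set $\{y\mid g(\bar x,y)\le0\}$ is bounded, and $sr\to\infty$.

Conversely, if $sr\not\to\infty$, there is a problem with $G=G(x)$ and a linear follower on a compact interval for which local minimizers of $Q$ accumulate at an infeasible point.

*Proof:* For $p$ as in (5),

$$\nabla_yQ=\nabla_yF-\nabla_yf-\tau y+(I+s\nabla^2_{yy}p)e.$$

Along a subsequence converging to $\bar z$, it follows that

$$\|e\|\le \frac{C}{1+s\,\lambda_{\min}(\nabla^2_{yy}p)}. \tag{11}$$

In case a) the least eigenvalue is bounded away from zero. In case b) the vectors $\nabla_yg_i(\bar z)$ span $R^n$, and $d_i\ge r/C$. Hence

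$$\nabla^2_{yy}p\succeq\sum_id_i\nabla_yg_i\nabla_yg_i^T\succeq (r/C)I.$$

In both cases $e\to0$. The converse is given by Example 4. ∎

Consider the problems with $\nabla^2_{yy}f$ positive definite and $G=G(x)$ satisfying MFCQ. By Theorems 1 and 3, all accumulation points are feasible and M-stationary throughout this class if and only if $s^{q+1}r\to0$.

For general convex followers, on the other hand, *no schedule guarantees both properties*, since $s^{q+1}r\to0$ forces $sr\to0$. The last theorem overcomes this for analytic data. It combines Tikhonov regularization of the follower (see [14]) with a Łojasiewicz argument of the kind used for penalty methods in [15].

*Theorem 4:* Under i)–iii), let $f$, $g$, and $G=G(x)$ be real analytic, and let $G$ satisfy MFCQ on $\{G\le0\}$. Use (5) in (2), with

$$\tau=\frac{\log s}{s},\qquad s^{q+2}r\ \text{ bounded}.$$

Then every accumulation point of approximate minimizers is feasible and AM-stationary. It is M-stationary if it is regular, or if $\nabla_yf$, $g$, and $G$ are affine.

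*Proof:* Pass to a subsequence converging to $\bar z$.

*Feasibility of the Limit:* Since $\nabla^2_{yy}p\succeq\tau I$, (11) gives $\|e\|\le C/\log s$. Thus $\bar z$ is a consistent limit.

*Stationarity of the Limit:* By Lemma 3, it suffices to show that $\tau w=(\log s)e\to0$. Put $\hat\mu=\mu/s$ and $\hat\alpha=\alpha/s$. Lemma 3 gives $\hat\alpha=o(s^{-1/2})$. Dividing (6) by $s$ gives $\sum\hat\mu_j\nabla G_j\to0$, so $\hat\mu\to0$ by MFCQ.

Regard $\omega=(z,\lambda,\hat\mu,\hat\alpha)$ as an independent variable, and define the analytic map

$$W(\omega)=\Big(\sum_j\hat\mu_j\nabla G_j+E_z^TE+\sum_i\hat\alpha_i\nabla g_i,\ \ (\hat\mu_jG_j)_j,\ \ (\hat\alpha_ig_i)_i,\ \ (\lambda_iE^T\nabla_yg_i)_i\Big).$$

Our sequence $\omega_k$ tends to $\bar\omega=(\bar z,\bar\lambda,0,0)$. By (6), the first block of $W(\omega_k)$ is $O(\tau)$. The others are bounded by means of

$$\hat\mu_jv_j=(t/s)^{1/q}\hat\mu_j^{1-1/q},\qquad q\lambda_ie^T\nabla_yg_i=\hat\alpha_iu_i,\qquad e-E=O(\tau).$$

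Altogether, $W(\omega_k)=O(s^{-1/2})$.

We claim that $W=0$ implies $E=0$ near $\bar\omega$. Otherwise, the curve selection lemma for semianalytic sets [16] gives an analytic arc $\omega(\sigma)$ with $\omega(0)=\bar\omega$, on which $W=0$ and $E\ne0$ for $\sigma>0$. In each product in the last three blocks of $W$, one of the two analytic factors vanishes identically on the arc. Denoting derivatives in $\sigma$ by dots, we get

$$\hat\mu_j\dot G_j=\hat\alpha_i\dot g_i=\dot\lambda_iE^T\nabla_yg_i=0.$$

The first block now yields

$$\frac{d}{d\sigma}\frac{\|E\|^2}{2}=E^TE_z\dot z+\sum_i\dot\lambda_iE^T\nabla_yg_i=0.$$

Since $E=0$ at $\bar\omega$, this is a contradiction.

The Łojasiewicz inequality [16], [17] states that if two analytic maps on a compact ball satisfy $\{W=0\}\subset\{E=0\}$, then $\|E\|\le C\|W\|^\gamma$ there for some $\gamma>0$. Hence $\|e\|=O(s^{-\gamma/2}+\tau)$, and $(\log s)e\to0$. The last assertion follows from the remarks after (3). ∎

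## III. Examples

In all examples the leader has the bounds $|x_j|\le1$, written as pairs of affine constraints. They are inactive at the limits considered. We pass to subsequences of the schedule freely. "Const" denotes a number depending only on $k$, and error terms are uniform on the indicated sets. For a follower's bound $-y_i\le0$, the stationarity equations give $\beta_i=-w_i$.

*Example 1 (necessity of (10a)):* Suppose that $s\rho\ge\kappa>0$. With $\epsilon>0$ to be chosen, let

$$F=\epsilon\big(x+y_1-(q+4)y_2\big),$$

$$f=\tfrac12(y_1-3x)^2+\tfrac12(y_2-x)^2,\qquad 0\le y_i\le4.$$

The response is $(3x_+,x_+)$, where $x_+=\max(x,0)$. The leader's cost is $\epsilon\min(x,-qx)$, so the origin is its strict global maximizer. The origin is regular, and stationarity there requires

$$3w_1+w_2=\epsilon,\qquad \alpha_1=\epsilon+w_1,\qquad \alpha_2=w_2-(q+4)\epsilon.$$

The condition $\alpha_1\beta_1\ge0$ gives $-\epsilon\le w_1\le0$. Hence $\epsilon\le w_2\le4\epsilon$, so $\alpha_2$ and $\beta_2$ are negative. The origin is not M-stationary.

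For fixed $x$, the map $y\mapsto e$ is a diffeomorphism of $(0,4)^2$ onto $R^2$. We may thus use the coordinates $\xi=x/\rho$ and $a=e/\rho$. Let $Y$ be the inverse of $\eta\mapsto\eta-\eta^{-q}$ on $(0,\infty)$. Then $Y'(0)=1/(q+1)$ and $Y''>0$. For bounded $(\xi,a)$,

$$Q/\rho=\text{const}+\epsilon\Lambda(\xi,a)+\tfrac12s\rho\|a\|^2+o(1),$$

$$\Lambda=\xi+Y(3\xi+a_1)-(q+4)Y(\xi+a_2).$$

At $(0,0)$ we have $\Lambda_\xi=0$ and $\Lambda_{\xi\xi}=(5-q)Y''(0)>0$. Choose a cylinder $B=\{|\xi|\le\delta,\ \|a\|\le\delta'\}$ such that $\Lambda>\Lambda(0,0)$ on its two faces $|\xi|=\delta$. Then choose $\epsilon$ so small that

$$\epsilon\Lambda+\tfrac12\kappa\|a\|^2>\epsilon\Lambda(0,0)\quad\text{on }\partial B.$$

For large $k$, the minimum of $Q$ over $B$ is interior. These local minimizers have $z=O(\rho)$ and $e=O(\rho)$, so the origin is a consistent limit.

*Example 2 (necessity of (10b)):* Suppose that $t/\rho^q$ is bounded. With $K>0$ to be chosen, let

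$$F=K\Big(x_3-\tfrac12(y_1+y_2)-\big((q+1)y_1-x_1\big)+2\big((q+1)y_2-x_2\big)\Big),$$

$$G_i=y_i-x_3\quad(i=1,2),\qquad f=\tfrac12\sum_{i=1}^2(y_i-x_i)^2,\qquad 0\le y_i\le4.$$

The origin is regular. Indeed, the $x$-components of $L\nu=0$ give $w=0$ and $\mu_1+\mu_2=0$, and then $\nu=0$. Stationarity requires

$$\beta_1=-K,\qquad \mu_1+\mu_2=K,\qquad \alpha_1=\mu_1-(q+\tfrac12)K<0.$$

So the origin is not M-stationary.

Put $(x_3,y_1,y_2)=\rho(\xi,\eta_1,\eta_2)$, and use $e$ in place of $(x_1,x_2)$. Then $y_i-x_i=e_i+\rho\eta_i^{-q}+O(r)$. For $(\xi,\eta)$ near $(1,1,1)$ and $\|e\|\le1/2$,

$$Q=\rho\Big[K\Lambda+\frac{t}{\rho^q}\sum_{i=1}^2\varphi(\eta_i-\xi)+o(1)\Big]+\pi_k(e), \tag{12}$$

where $\pi_k(e)=\text{const}+\frac s2\|e\|^2+O(1)$ and

$$\Lambda=\xi-\tfrac12(\eta_1+\eta_2)-V(\eta_1)+2V(\eta_2),\qquad V(\eta)=q\eta+\eta^{-q}.$$

The function $V$ has a strict minimum at 1. Near this point $|V'|\le1/4$, and so

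$$\Lambda\ge\xi-\max_i\eta_i+\tfrac14|\eta_1-\eta_2|+V(\eta_2).$$

Thus $(1,1,1)$ is the unique minimizer of $\Lambda$ on $\{\xi\ge\max_i\eta_i\}$ within a small closed ball $B$ centered there. Some point inside $B$ with $\xi>\max_i\eta_i$ therefore has a smaller value of $\Lambda$ than the minimum over the feasible part of $\partial B$. The barrier terms in (12) are nonnegative in $B$. For large $K$ and all large $k$, the same strict comparison consequently holds for the whole bracket, uniformly in $e$.

Minimize $Q$ over the part of $B\times\{\|e\|\le1/2\}$ on which it is defined. The minimum is attained, and its $(\xi,\eta)$-component is not on $\partial B$. Comparison with $e=0$ gives $s\|e\|^2=O(1)$. We obtain local minimizers with the origin as a consistent limit.

*Example 3 (necessity in Theorem 2):* If (10a) fails, Example 1 applies, because its limit is regular and hence not AM-stationary. Suppose therefore that $s^{q+1}r\to0$ and $s^{q+2}r\to\infty$. Define $\theta,\ell>0$ by

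$$r=\theta\ell^{q+2},\qquad s\theta^2\ell=1.$$

Then

$$\theta^{2q+3}=\frac1{s^{q+2}r}\to0,\qquad (\ell/\theta)^{2q+3}=s^{q+3}r^3\to0.$$

Renumber a subsequence so that $\ell_k\le\theta_k\le8^{-k}$.

Take a smooth $b\ge0$, supported in $(3/4,3/2)$ and equal to one near 1. Take a smooth nondecreasing $\psi$ with $\psi'$ of compact support, $\psi'(0)=1/2$, and $\psi''(0)=13$. Put $\chi(\xi,\eta)=\psi(\xi)+\psi(\xi+\eta-1)$ and

$$\Theta(x,y)=(x_2+y)^3+\sum_{k\ge1}\theta_k\,b(2^kx_1)\Big[1+(x_1-2^{-k})^2+\ell_k^2\,\chi\Big(\frac{x_2}{\ell_k},\frac y{\ell_k}\Big)\Big].$$

The $k$th term has $C^2$ norm $O(2^{-k})$, so $\Theta$ is $C^2$. It is strictly increasing in $y$, and $0\le\Theta_y\le\Theta_{x_2}$. Let

$$F=-x_2-(q+\tfrac12)y,\qquad f=\int_0^y\Theta(x,y')\,dy',\qquad 0\le y\le4.$$

The origin is feasible, with $\bar\lambda=0$. AM-stationarity would require $w\Theta_{x_2}\to1$ along a sequence tending to the origin. Then $w\to+\infty$, and the multipliers of the lower bound would satisfy

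$$\beta=-w+o(1)<0,\qquad \alpha=w\Theta_y-q-\tfrac12+o(1)\le\tfrac12-q+o(1)<0.$$

Hence the origin is not AM-stationary.

Put $(x_1,x_2,y)=(2^{-k}+\ell\zeta,\ell\xi,\ell\eta)$. Near $(\zeta,\xi,\eta)=(0,0,1)$,

$$e=\theta\big[1+\ell^2\big(\zeta^2+\chi-\eta^{-q}+o(1)\big)\big],$$

$$Q/\ell=\text{const}+\zeta^2+\chi(\xi,\eta)-\eta^{-q}-\xi-(q+\tfrac12)\eta+o(1).$$

The limiting function is stationary at $(0,0,1)$. Its Hessian there is positive definite, because $13>2q(q+1)$. Minimization over a small fixed ball gives local minimizers of $Q$ with $z\to0$ and $e\to0$.

*Example 4 (necessity in Theorem 3):* Suppose that $sr\to\kappa<\infty$. Let $f=y$ on $-1\le y\le1$, so that the response is always $-1$. Put

$$\phi(y)=\varphi(y-1)+\varphi(-y-1),\qquad F=x^2+y^2-\kappa\phi''(0)y.$$

Since $e=1+r\phi'(y)$, we have, uniformly near the origin,

$$Q-s/2\to x^2+y^2+\kappa\big(\phi'(y)-\phi''(0)y\big).$$

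As $\phi$ is even, the limit is $x^2+y^2+O(y^3)$. So local minimizers of $Q$ converge to the infeasible point $(0,0)$.

*Example 5:* No schedule allows M-stationarity to be replaced by the absence of descent directions for the leader. If (10a) fails, Example 1 shows this. If (10a) holds, keep the follower of Example 1 and take $F=x+y_1-3y_2$. The leader's cost is then simply $x$. With $\xi=sx$ and $a=se$, the condition $s\rho\to0$ gives, on bounded sets,

$$sQ=\text{const}+\xi+(3\xi+a_1)_+-3(\xi+a_2)_++\tfrac12\|a\|^2+o(1).$$

The limiting function has a strict local minimum at $(\xi,a_1,a_2)=(2/9,-2/3,3)$. Hence local minimizers of $Q$ converge to the origin, where the leader's cost has slope one.

Some questions remain open. Example 3 has only the smoothness required in i), so the condition of Theorem 2 may admit improvement for analytic data. We have also not determined the exact conditions for AM-stationarity when the leader's constraints depend on $y$.

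## References

[1] E. Aiyoshi and K. Shimizu, "A solution method for the static constrained Stackelberg problem via penalty method," *IEEE Trans. Automat. Contr.*, vol. AC-29, no. 12, pp. 1111–1114, 1984.

[2] H. Scheel and S. Scholtes, "Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity," *Math. Oper. Res.*, vol. 25, pp. 1–22, 2000.

[3] J. J. Ye, "Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints," *J. Math. Anal. Appl.*, vol. 307, pp. 350–369, 2005.

[4] P. Mehlitz, "Asymptotic stationarity and regularity for nonsmooth optimization problems," *J. Nonsmooth Anal. Optim.*, vol. 1, 2020.

[5] A. Ramos, "Mathematical programs with equilibrium constraints: A sequential optimality condition, new constraint qualifications and algorithmic consequences," *Optim. Methods Softw.*, vol. 36, pp. 45–81, 2021.

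[6] M. Fukushima and J.-S. Pang, "Convergence of a smoothing continuation method for mathematical programs with complementarity constraints," in *Ill-Posed Variational Problems and Regularization Techniques*. Berlin: Springer, 1999, pp. 99–110.

[7] S. Scholtes, "Convergence properties of a regularization scheme for mathematical programs with complementarity constraints," *SIAM J. Optim.*, vol. 11, pp. 918–936, 2001.

[8] R. Andreani, L. D. Secchin, and P. J. S. Silva, "Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints," *SIAM J. Optim.*, vol. 28, pp. 2574–2600, 2018.

[9] C. Kanzow and A. Schwartz, "A new regularization method for mathematical programs with complementarity constraints with strong convergence properties," *SIAM J. Optim.*, vol. 23, pp. 770–798, 2013.

[10] C. Kanzow and A. Schwartz, "The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited," *Math. Oper. Res.*, vol. 40, pp. 253–275, 2015.

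[11] X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth, "An augmented Lagrangian method for optimization problems with structured geometric constraints," *Math. Program.*, vol. 199, pp. 1365–1415, 2023.

[12] X. Bai, S. Zeng, and J. Zhang, "Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers," arXiv:2607.17772, 2026.

[13] T. Hong and P. Grigas, "A barrier-metric first-order method for linearly constrained bilevel optimization," arXiv:2605.11476, 2026.

[14] S. Dempe, *Foundations of Bilevel Programming*. Dordrecht: Kluwer, 2002.

[15] R. Andreani, J. M. Martínez, and B. F. Svaiter, "A new sequential optimality condition for constrained optimization and algorithmic consequences," *SIAM J. Optim.*, vol. 20, pp. 3533–3554, 2010.

[16] S. Łojasiewicz, *Ensembles semi-analytiques*. Bures-sur-Yvette: IHES, 1965.

[17] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHES*, vol. 67, pp. 5–42, 1988.
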